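\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\pstep}[1]{\par\smallskip Step #1.\ }

\title{Existence and Nonexistence of Pure-Strategy Equilibrium\\ in Multiunit Auctions with Risk Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk aversion can eliminate every pure-strategy equilibrium, monotone or not, of a multiunit auction with independent private values. Suppose that each bidder observes one uniformly distributed signal that smoothly raises all her marginal values, and fix strictly increasing, concave, twice continuously differentiable utilities. With three or more units, the discriminatory auction has a pure equilibrium for all such value functions if and only if every bidder is risk neutral. With two units, the exact condition is constant absolute risk aversion. With four or more units, the highest-losing-bid uniform-price auction always has a pure equilibrium without overbidding if and only if every bidder is risk neutral. When these conditions fail, nonexistence holds on a nonempty open set of value functions. In contrast, if each bidder's vector of marginal values is bounded and has a density, the discriminatory auction has a pure equilibrium for all strictly increasing concave utilities.
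\end{abstract}

\section{Introduction}

Governments sell debt and import quotas through auctions in which each participant submits a demand schedule. Winners pay either their own bids or a common clearing price. Comparisons of the two formats usually assume that a bidder's schedule is a function of her private information, so they rest on the existence of a pure-strategy equilibrium. There is also evidence that bidders in these markets are risk averse \citep{ArmantierSbai2006,Hafner2023}.

With independent private values, existence is well understood if a single unit is sold \citep{Athey2001,RenyZamir2004} or if bidders are risk neutral \citep{Reny1999,JacksonSwinkels2005,McAdams2006}. The pure equilibria found in these papers are monotone. With several units and risk aversion, monotonicity can fail. \citet{McAdams2007} gives an example, and \citet{HSX} prove that one strictly risk-averse bidder suffices, whatever her utility, for suitably chosen supply and type distributions.

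These results leave a more basic question open. Does risk aversion only remove the monotone equilibria, or can it remove all pure equilibria? We show that the answer depends on the dimension of private information.

Suppose first that each bidder observes a single uniformly distributed signal, and that all her marginal values rise smoothly from zero with that signal. Fix at least two bidders with strictly increasing, concave, twice continuously differentiable utilities. Theorem~\ref{thm:disc} characterizes the utilities for which the discriminatory auction always has a pure equilibrium. With at least three units, every bidder must be risk neutral. With two units, every bidder must have constant absolute risk aversion (CARA). Theorem~\ref{thm:unif} considers uniform pricing at the highest losing bid, with at least four units and no overbidding. Risk neutrality is again necessary and sufficient. In both theorems, one bidder who violates the condition rules out pure equilibrium on a nonempty open set of value functions.

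Suppose instead that each bidder's vector of marginal values is bounded and has a density, as in \citet{HSX}. Theorem~\ref{thm:density} shows that the discriminatory auction then has a pure equilibrium for all strictly increasing concave utilities. Moreover, every equilibrium without overbidding has the same outcome as a pure one. To our knowledge, pure existence in this auction was previously known only for risk-neutral bidders and, by \citet{Reny2011}, for CARA bidders.

Example~\ref{ex} shows the source of nonexistence. A bidder is sure to win one unit and competes for a second. A very low bid is safe because it loses the second unit, and a very high bid is safe because it wins that unit. Intermediate bids are risky. A higher signal makes her wealthier and more tolerant of risk, so her types sort by the riskiness of their bids. Each level of risk is then attained by both a low bid and a high bid, which attract the same type. Yet both bids must be used, since her rival would exploit any gap in her bids. Some types must therefore randomize. When marginal values can vary separately, concavity implies that this coincidence occurs only on a null set of types.

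Our results relate to the theory of purification. Finite-action games with independent atomless private values have pure equilibria \citep{RadnerRosenthal1982,MilgromWeber1985}. \citet{KhanRathSun1999} construct a game with a continuum of actions that has none. We find this failure, robustly, in standard auctions. \citet{JacksonSwinkels2005} establish mixed equilibria in a broad class of private-value auctions. For uniform pricing with risk aversion and full-dimensional types, \citet{Reny2011} obtains pure equilibria by reordering the types, and \citet{HSXperfect} refine them. Theorem~\ref{thm:unif} shows that such existence results do not extend to scalar signals.

From \citet{HSX} we borrow the use of weak and strong rivals, the pooling of bids on secure and contested units, and a noncollinearity argument for utilities outside the CARA class. Their proofs exhibit two groups of types whose bids are in the wrong order. We must instead exclude every measurable strategy, which we do by combining a lower bound on the density of bids with a sorting inequality. The idea that an envelope condition identifies a unique choice, and that mass can split when it does not, comes from optimal transport \citep{GangboMcCann1996,GangboMcCann2000}. \citet{BlanchetCarlier2014} use it to obtain pure equilibria in large games.

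Section~\ref{sec:model} describes the model. Sections~\ref{sec:disc} and~\ref{sec:unif} treat discriminatory and uniform pricing, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:A} proves the nonexistence results, and Appendix~\ref{app:B} contains the remaining proofs.

\section{The model}\label{sec:model}

A seller offers $m\ge2$ identical units to $n\ge2$ bidders. Types and bids both belong to
\[
T=\{t\in\R_+^m:t_1\ge\cdots\ge t_m\}.
\]
A type lists marginal values, and $V_q(t)=t_1+\cdots+t_q$, with $V_0=0$. An \emph{environment} is a profile of independent type distributions with bounded supports under which every marginal value is atomless. The bound may depend on the environment.

In a \emph{scalar-signal environment}, bidder $i$'s type is $f_i(\theta_i)$, where the signals $\theta_i$ are independent and uniform on $[0,1]$. Each value function $f_i:[0,1]\to T$ is twice continuously differentiable, satisfies $f_i(0)=0$, and has a strictly positive derivative in every coordinate. We give these environments the topology of the $C^2$ norm.

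The $m$ highest bids win. Ties are resolved by a random ordering of the bidders, drawn independently of everything else, and a bidder's earlier units precede her later ones. Under \emph{discriminatory pricing}, she pays her winning bids. Under \emph{uniform pricing}, she pays the highest losing bid for each unit won. If she wins $Q_i$ units, her surplus is $V_{Q_i}$ less her payment.

Throughout, bidder $i$'s utility of surplus $u_i:\R\to\R$ is strictly increasing and concave, with $u_i(0)=0$. She is \emph{risk neutral} if $u_i$ is linear on $[0,\infty)$. She is \emph{CARA} if she is risk neutral or if $u_i(s)$ is proportional to $1-e^{-rs}$ on $[0,\infty)$ for some $r>0$.

A strategy is a joint distribution of type and bid with the prescribed type marginal. It is \emph{pure} if the bid is a Borel function of the type, and it has \emph{no overbidding} if $b\le t$ almost surely. Given her opponents' strategies, let $U_i(t,b)$ be bidder $i$'s interim expected utility and let $W_i(t)=\sup_{b\in T}U_i(t,b)$. A profile is an \emph{$\varepsilon$-equilibrium} if $\E[W_i(t)-U_i(t,b)]\le\varepsilon$ for all $i$, and an \emph{equilibrium} if this holds with $\varepsilon=0$. Deviations are never restricted.

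For a given bidder, let $c_k$ be the $(m-k+1)$st highest opposing bid. Her $k$th bid wins if $b_k>c_k$ and loses if $b_k<c_k$. Whether it wins does not depend on her other bids, so we write $G_k(b_k)$ for its winning probability. Set $G_0=1$ and $G_{m+1}=0$. If she wins $q\ge1$ units, the uniform price is $\max\{b_{q+1},c_q\}$, where $b_{m+1}=0$. Call $b$ \emph{tie-free} if $\Prb(c_k=b_k)=0$ for every $k$.

The next two lemmas collect known facts. The first follows \citet[Lemmas 1 and 2]{HSX}, and the second is a version of results in \citet{JacksonSwinkels2005}. Appendix~\ref{app:B} proves them under our assumptions.

\begin{lemma}\label{lem:cap}
\textup{(a)} In either format, the coordinatewise minimum $b\wedge t$ always gives type $t$ nonnegative surplus, and at least as much surplus as $b$.

\textup{(b)} In a scalar-signal environment, every equilibrium of the discriminatory auction has no overbidding.
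\end{lemma}

\begin{lemma}\label{lem:mixed}
Fix an environment and either format.

\textup{(a)} A no-overbidding equilibrium exists.

\textup{(b)} A weak limit of no-overbidding $\varepsilon_N$-equilibria, with $\varepsilon_N\to0$, is a no-overbidding equilibrium.

\textup{(c)} In a no-overbidding equilibrium, almost every submitted bid is tie-free.
\end{lemma}

\section{Discriminatory auctions}\label{sec:disc}

We begin with scalar signals. The following result needs no equilibrium refinement.

\begin{theorem}[Scalar signals under discriminatory pricing]\label{thm:disc}
Fix $n\ge2$, $m\ge2$, and twice continuously differentiable utilities.
\begin{enumerate}
\item[\textup{(i)}] If all bidders are risk neutral, or if $m=2$ and all bidders are CARA, the discriminatory auction has a pure equilibrium in every scalar-signal environment.
\item[\textup{(ii)}] In every other case, there is a nonempty open set of scalar-signal environments in which it has no pure equilibrium.
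\end{enumerate}
\end{theorem}

\begin{remark}
Label as bidder~1 any bidder who violates the condition in (i). In the environments we construct, she randomizes in every equilibrium, even if her opponents may also randomize. Only her utility needs to be differentiable.
\end{remark}

The mechanism is easiest to see with affine value functions. These do not start at zero, so in the example we assume no overbidding.

\begin{example}\label{ex}
There are two bidders and two units. Bidder~1 has utility $u(s)=1+s-e^{-s}$, which has decreasing absolute risk aversion. With independent uniform signals, the types are
\[
(2,1)+\varepsilon\theta_1(1,a)\qquad\text{and}\qquad(v,0)+\varepsilon\theta_2(1,1),
\]
where $a$ and $\varepsilon$ are small and $v$ is large. Bidder~2 essentially wants one unit. Bidder~1 therefore has no reason to bid more for her first unit than for her second.

Consider the limiting type $(2,1)$ and the bid $(x,x)$. Her surplus is $2-x$ if she wins one unit and $3-2x$ if she wins both. Since bidder~2 usually wins, bidder~1's payoff is close to $u(2)$. She is then willing to bid $x$ only if it wins the second unit with probability close to
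\[
F(x)=\frac{u(2)-u(2-x)}{u(3-2x)-u(2-x)},\qquad 0\le x\le\tfrac12 .
\]
Let $R(x)$ be her expected surplus under this probability, minus $2$. This is the risk premium of the bid. It is zero at $x=0$ and $x=1/2$, where the outcome is certain, and positive in between.

Since $u'(s)=2+s-u(s)$, the marginal benefit of a higher signal at bid $x$ is $\varepsilon$ times
\begin{equation}\label{eq:exindex}
y(x)=u'(2)+R(x)+aF(x)u'(3-2x).
\end{equation}
Higher types choose bids with higher values of this \emph{sorting index}. For small $a$, the index is larger at $x=1/4$ than at either endpoint. Thus a range of low bids and a range of high bids attract the same types. A pure strategy must divide these types between the two ranges, and it leaves a positive measure of bids unused. Bidder~2's incentives, however, require bidder~1's bids to have a positive density on both ranges.
\end{example}

\begin{proposition}\label{prop:ex}
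If $a>0$ is small enough, $v$ is large enough given $a$, and $\varepsilon>0$ is small enough given both, the discriminatory auction in Example~\ref{ex} has no pure no-overbidding equilibrium.
\end{proposition}

\begin{proof}
For small $a$, the function \eqref{eq:exindex} is not monotone on $[0,1/2]$. Apply Proposition~\ref{prop:general} in Appendix~\ref{app:A} with $t^0=(2,1)$, $d=(1,a)$, and $\delta=0$.
\end{proof}

The example uses the fact that types move in only one direction. If they can move in all directions, there is one sorting index for each quantity, and these indices jointly determine the allocation.

\begin{theorem}[Existence with densities]\label{thm:density}
Fix $n\ge2$, $m\ge2$, and any strictly increasing concave utilities. Suppose that each type distribution in the environment has a density with respect to $m$-dimensional Lebesgue measure. Then the discriminatory auction has a pure no-overbidding equilibrium. Moreover, for every no-overbidding equilibrium there is a pure one with almost surely the same allocation and payments.
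\end{theorem}

In particular, the discriminatory auctions constructed by \citet{HSX} have pure equilibria, although none is monotone. The main step is the following lemma.

\begin{lemma}\label{lem:unique}
Under discriminatory pricing, fix any strategies of bidder $i$'s opponents. For Lebesgue-almost every type $t$, if $b$ and $b'$ are optimal and $b$ is tie-free, then $b$ and $b'$ almost surely win the same quantity.
\end{lemma}

\begin{proof}
Use $(V_1,\ldots,V_m)$ as coordinates for the type. By Lemma~\ref{lem:cap}(a), only bounded bids matter, so $W_i$ is locally Lipschitz. It is therefore differentiable at almost every interior type. Fix such a type.

Let $Q$ be the quantity won by $b$, let $p_q=\Prb(Q=q)$, and let $P_q=b_1+\cdots+b_q$. Use primes for the corresponding objects under $b'$. The function $U_i(\cdot,b)=\sum_qp_qu_i(V_q-P_q)$ touches $W_i$ from below, and so does $U_i(\cdot,b')$. Taking one-sided derivatives gives, for $q\ge1$,
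\[
p_q\,u'_{i,+}(V_q-P_q)\le\frac{\partial W_i}{\partial V_q}\le p'_q\,u'_{i,-}(V_q-P'_q).
\]
If $P_q>P'_q$, concavity gives $u'_{i,+}(V_q-P_q)\ge u'_{i,-}(V_q-P'_q)>0$, so $p_q\le p'_q$. Symmetrically, $P_q<P'_q$ implies $p_q\ge p'_q$. Hence
\begin{equation}\label{eq:sign}
\sum_{q=0}^m(p_q-p'_q)(P_q-P'_q)\le0 .
\end{equation}

Let $C_q=c_1+\cdots+c_q$. Since $b_q-c_q$ is nonincreasing in $q$, the quantity $Q$ maximizes $P_q-C_q$. It is almost surely the unique maximizer because $b$ is tie-free. Likewise $Q'$ maximizes $P'_q-C_q$. Thus
\[
\bigl[(P_Q-C_Q)-(P_{Q'}-C_{Q'})\bigr]+\bigl[(P'_{Q'}-C_{Q'})-(P'_Q-C_Q)\bigr]
\]
is nonnegative, and almost surely positive on $\{Q\ne Q'\}$. Its expectation is the left side of \eqref{eq:sign}. Therefore $Q=Q'$ almost surely.
\end{proof}

Bids that never win may still be random, and they affect the opponents' gains from deviating. Appendix~\ref{app:B} completes the proof by raising these bids to a level determined by the type.

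\section{Uniform-price auctions}\label{sec:unif}

Uniform pricing always admits pure equilibria in which one bidder bids above all values on every unit and the others bid zero. We exclude them by requiring no overbidding. Every admissible bid satisfies this requirement \citep[Lemma 1]{HSX}.

\begin{theorem}[Scalar signals under uniform pricing]\label{thm:unif}
Fix $n\ge2$, $m\ge4$, and twice continuously differentiable utilities.
\begin{enumerate}
\item[\textup{(i)}] If all bidders are risk neutral, the uniform-price auction has a pure no-overbidding equilibrium in every scalar-signal environment.
\item[\textup{(ii)}] Otherwise, there is a nonempty open set of scalar-signal environments in which it has no pure no-overbidding equilibrium.
\end{enumerate}
\end{theorem}

Part (i) is essentially due to \citet{McAdams2006}. For part (ii), suppose that there are four units. Each of two bidders is sure to win one. Bidder~2 is either weak and wants one more unit, or strong and takes two more. Bidder~1 and the weak rival compete for the last unit, and the loser's bid sets the price of the units she keeps. Bidder~1 occasionally has a high value for that unit, which makes aggressive bidding costly for the weak rival. As before, this forces bidder~1's bids to fill an interval. A higher second value lowers her incentive to compete, as in \citet{HSX}, while a higher third value raises it. We balance these effects so that the sorting index first rises and then falls.

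The next result shows that approximate equilibria cannot have regular bid functions either.

\begin{corollary}\label{cor}
Fix an environment constructed in the proof of Theorem~\ref{thm:disc}\textup{(ii)} or Theorem~\ref{thm:unif}\textup{(ii)}, with the corresponding format. Along any sequence of pure no-overbidding $\varepsilon_N$-equilibria with $\varepsilon_N\to0$, the total variation of bidder~1's bid, as a function of her signal, tends to infinity.
\end{corollary}

\begin{proof}
Otherwise, by Helly's selection theorem, her bid functions converge pointwise along a subsequence. Along a further subsequence, the other strategies converge weakly. By Lemma~\ref{lem:mixed}(b), the limit is a no-overbidding equilibrium in which bidder~1's strategy is pure. The proofs in Appendix~\ref{app:A} exclude this.
\end{proof}

Since bids are bounded, the number of times that some unit bid changes direction must grow without bound.

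\section{Conclusion}\label{sec:concl}

With scalar signals and smooth concave utilities, only risk neutrality guarantees a pure equilibrium in the discriminatory auction with three or more units. The same is true of pure no-overbidding equilibrium in the uniform-price auction with four or more units. With type densities, the discriminatory auction has a pure equilibrium under any concave utilities. Thus, when bidders are risk averse, summarizing private information by one number can remove the pure equilibria on which an analysis relies.

We have not settled uniform pricing with two or three units, pricing at the lowest winning bid, or signals of dimension strictly between one and $m$. Our constructions also use very asymmetric values, and they do not determine how often a bidder must randomize.

\appendix
\section{Proofs of the nonexistence results}\label{app:A}

Throughout this appendix, $u=u_1$ is twice continuously differentiable. We write $|\cdot|$ for the Lebesgue outer measure of a set and $\|\cdot\|$ for the maximum norm.

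\subsection{Two lemmas}

The first lemma says that a pure strategy cannot fill an interval of bids on which the sorting index is not monotone.

\begin{lemma}\label{lem:fold}
Let $y_0$ be continuously differentiable and not monotone on a compact interval $I$. If $\gamma>0$ is small enough, there are no interval $J\subseteq[0,1]$, function $\Phi:J\times I\to\R$, Borel set $S\subseteq J$, and Borel map $\sigma:S\to I$ such that
\begin{enumerate}
\item[\textup{(a)}] $y=\partial_\theta\Phi$ exists and is $\gamma$-Lipschitz in $\theta$;
\item[\textup{(b)}] $\sigma(\theta)$ maximizes $\Phi(\theta,\cdot)$ for every $\theta\in S$;
\item[\textup{(c)}] for $\theta\in S$ and $x=\sigma(\theta)$, the derivative $\partial_xy(\theta,x)$ exists, $|y(\theta,x)-y_0(x)|\le\gamma$, and $|\partial_xy(\theta,x)-y_0'(x)|\le\gamma$;
\item[\textup{(d)}] $|\sigma(S)|\ge|I|-\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
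Suppose that these objects exist, and put $\Psi(\theta)=y(\theta,\sigma(\theta))+6\gamma\theta$ on $S$. By (c), the values of $\Psi$ lie in an interval of length $\max y_0-\min y_0+8\gamma$.

Take $\theta<\theta'$ in $S$. Let $h=\theta'-\theta$ and $e(s)=y(s,\sigma(\theta'))-y(s,\sigma(\theta))$. Adding the two optimality inequalities gives $\int_\theta^{\theta'}e(s)\dd s\ge0$. Since $e$ is $2\gamma$-Lipschitz, $e\ge-2\gamma h$ on $[\theta,\theta']$. For every $s$ in this interval, (a) then gives
\begin{equation}\label{eq:sorting}
\Psi(\theta')-\Psi(\theta)\ge e(s)+5\gamma h\ge|e(s)|+\gamma h .
\end{equation}
In particular, $\Psi$ is strictly increasing.

Let $S_N$ consist of the $\theta\in S$ such that, with $x=\sigma(\theta)$,
\[
|y(\theta,x')-y(\theta,x)|\ge(|y_0'(x)|-2\gamma)\,|x'-x|
\quad\text{whenever }x'\in I,\ |x'-x|\le|I|/N .
\]
By (c), $S_N$ increases to $S$. Outer measure is continuous along increasing sequences, so $|\sigma(S_N)|\to|\sigma(S)|$.

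Partition $I$ into $N$ intervals $I_j$ of equal length, and let $a_j=(\inf_{I_j}|y_0'|-2\gamma)_+$. For $\theta,\theta'\in S_N\cap\sigma^{-1}(I_j)$, inequality \eqref{eq:sorting} gives $|\Psi(\theta')-\Psi(\theta)|\ge a_j|\sigma(\theta')-\sigma(\theta)|$. If $a_j>0$, then $\sigma$ is a $1/a_j$-Lipschitz function of $\Psi$ on this set. In all cases,
\[
|\Psi(\sigma^{-1}(I_j))|\ge a_j\,|\sigma(S_N)\cap I_j| .
\]
The sets $\sigma^{-1}(I_j)$ are disjoint. This is where purity is used. Their images under the injective Borel map $\Psi$ are disjoint Borel sets. Summing over $j$ gives
\[
\max y_0-\min y_0+8\gamma\ge\sum_ja_j|I_j|-\bigl(|I|-|\sigma(S_N)|\bigr)\max|y_0'| .
\]
Letting $N\to\infty$, we obtain
\[
\int_I|y_0'|-(\max y_0-\min y_0)\le\gamma\bigl(8+2|I|+\max|y_0'|\bigr).
\]
The left side is positive because $y_0$ is not monotone. This is impossible for small $\gamma$.
\end{proof}

The second lemma will show that equilibrium bids do nearly fill an interval. In its applications, $\nu_1$ and $\nu_2$ describe the two competing bids, and $\rho$ collects the effects of rare types. An interval $[x,z)$ is empty if $z\le x$.

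\begin{lemma}\label{lem:cover}
Consider a finite measure on pairs $\bar z\ge z\ge0$, and let $\nu_1$ be its $z$-marginal. Let $\nu_2$ and $\rho$ be finite measures on $\R_+$. Let $0<\gamma\le c/2$ and $0<\eta<\bar x<\tau\le\infty$, and assume that $\nu_2((\bar x,\tau])>0$. Suppose that, for almost every pair,
\begin{equation}\label{eq:one}
c(\bar z-x)\le\nu_2([x,z))+\rho([x,\bar z])\qquad\text{for all }x\in(\eta,\bar z),
\end{equation}
and that, for $\nu_2$-almost every $z\le\tau$,
\begin{equation}\label{eq:two}
c(z-x)\le\nu_1([x,z))+\rho([x,z])\qquad\text{for all }x\in(\eta,z).
\end{equation}
Let $E=\{x\in(\eta,\bar x):\rho([x,z])\le\gamma(z-x)\text{ for all }z>x\}$. Then $|E|\ge\bar x-\eta-6\rho(\R_+)/\gamma$, almost every pair with $z\in E$ has $\bar z=z$, and every $\nu_1$-null Borel subset of $E$ is Lebesgue null.
\end{lemma}

\begin{proof}
Rational $z$ suffice in the definition of $E$, so $E$ is Borel. The bound on $|E|$ is the Hardy--Littlewood maximal inequality. If $z\in E$ and $\bar z>z$, then \eqref{eq:one} at $x=z$ gives $c\le\gamma$, which is false.

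Fix $x\in E$ that is an atom of neither $\nu_1$ nor $\nu_2$. By \eqref{eq:one}, $\nu_2([x,z))>0$ for $\nu_1$-almost every $z>x$. Let $z^*$ be the essential infimum of $\nu_2$ restricted to $(x,\tau]$. Since $\nu_2([x,z^*))=0$, it follows that $\nu_1([x,z^*])=0$. By \eqref{eq:two},
\[
\nu_1([x,z))\ge\tfrac c2(z-x)\qquad\text{for $\nu_2$-almost every }z\in(x,\tau].
\]
Taking such points $z\to z^*$ shows that $z^*=x$. The last inequality therefore holds along a sequence $z\downarrow x$. By the differentiation theorem for measures, the absolutely continuous part of $\nu_1$ has density at least $c/2$ almost everywhere on $E$.
\end{proof}

Both constructions use the following bound. Suppose that a type of bidder~2 values each of her first $k$ units at no more than $v+\eta$ and each later unit at no more than $\eta$. Her expected surplus is at most $[k-1+\Prb(Q_2\ge k)]v+m\eta$. By Jensen's inequality, at an optimal bid,
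\begin{equation}\label{eq:jensen}
W_2\ge u_2(kv-a)\quad\Longrightarrow\quad\Prb(Q_2<k)\le(a+m\eta)/v .
\end{equation}

Finally, given $t^0\in T$ and $d\in\R^m$ with positive coordinates, an \emph{$\eta$-arc} is the image of a $C^2$ map $f:J\to T$, with $J\subseteq[0,1]$ a compact interval, such that for some $\varepsilon\in(0,\eta)$,
\begin{equation}\label{eq:arc}
\|f-t^0\|<\eta,\qquad\|f'/\varepsilon-d\|<\eta,\qquad\|f''/\varepsilon\|<\eta\qquad\text{on }J .
\end{equation}
We always take $\eta<\min_kd_k$, so $f$ is injective.

\subsection{Proof of Theorem~\ref*{thm:disc}(ii)}

Consider a type $t^0$ with positive, strictly decreasing coordinates, a vector $d$ with positive coordinates, and $\delta\in\{0,1/2\}$, with $\delta=0$ if $m=2$. Put
\[
Z=t^0_m,\qquad s_q(x)=V_q(t^0)-qx,\qquad D_q=V_q(d),
\]
and $\omega_0=\delta u(s_{m-2}(0))+(1-\delta)u(s_{m-1}(0))$. For $\omega\in\R$ and $x\in[0,Z)$, define $F^\omega(x)$ and $y^\omega(x)$ by
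\begin{align}
\omega&=\delta u(s_{m-2})+(1-\delta-F^\omega)u(s_{m-1})+F^\omega u(s_m),\label{eq:indiff}\\
y^\omega&=\delta D_{m-2}u'(s_{m-2})+(1-\delta-F^\omega)D_{m-1}u'(s_{m-1})+F^\omega D_mu'(s_m).\notag
\end{align}
The function $\delta u(s_{m-2}(x))+(1-\delta)u(s_m(x))$ is strictly decreasing and equals $\omega_0$ at a unique $\hat x\in(0,Z)$. Thus $F^{\omega_0}(0)=0$ and $F^{\omega_0}(\hat x)=1-\delta$.

\begin{lemma}\label{lem:data}
Suppose that bidder~1 is not CARA, or that $m\ge3$ and she is not risk neutral. Then $t^0,d,\delta$ can be chosen so that $y^{\omega_0}$ is not monotone on $[0,\hat x]$.
\end{lemma}

\begin{proof}
Case 1. Suppose that she is not CARA. We adapt the argument of \citet[Lemma 3]{HSX}. If $u'$ were locally an affine function of $u$ throughout $(0,\infty)$, it would be globally so, and she would be CARA. Hence there is $s^*>0$ such that every neighborhood of $s^*$ contains points $s<X<s'$ at which the three values of $(u,u')$ are not collinear.

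Put $x^*=(X-s)/(m-1)$ and $Z=s'-X+mx^*$. For a small neighborhood, $Z<X/(m-1)$, so we can choose $t^0$ with $V_{m-1}(t^0)=X$ and $t_m^0=Z$. Take $\delta=0$. Then $\hat x=Z/m>x^*$, $s_{m-1}(x^*)=s$, and $s_m(x^*)=s'$. For $d=(1,0,\ldots,0)$, the function $y^{\omega_0}$ equals $u'(X)$ at $0$ and at $\hat x$. By noncollinearity, it has a different value at $x^*$. It remains nonmonotone for $d=(1,a,\ldots,a)$ with small $a>0$.

Case 2. Suppose that $m\ge3$ and that $u$ is exponential on $[0,\infty)$. Take any $t^0$ as above and $\delta=1/2$. Since $u'$ is an affine function of $u$, equation \eqref{eq:indiff} gives
\[
y^{\omega_0}=\text{constant}-d_{m-1}\pi_-+d_m\pi_+,\qquad
\pi_-=\delta u'(s_{m-2}),\quad\pi_+=F^{\omega_0}u'(s_m).
\]
Both $\pi_-$ and $\pi_+$ are strictly larger at $\hat x$ than at $0$. We can therefore choose a positive $d$ with $y^{\omega_0}(0)=y^{\omega_0}(\hat x)$. The function $y^{\omega_0}$ is analytic on $(0,Z)$. It is unbounded as $x\uparrow Z$, because $F^{\omega_0}$ is. Hence it is not constant on $[0,\hat x]$, and so it is not monotone there.
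\end{proof}

Call a type of bidder~2 \emph{weak} if its distance from $t^{\mathrm W}=(v,0,\ldots,0)$ is less than $\eta$. When $\delta>0$, call it \emph{strong} if its distance from $t^{\mathrm S}=(w,w,0,\ldots,0)$ is less than $\eta$. When $\delta=0$, no type is called strong.

\begin{proposition}\label{prop:general}
Suppose that $y^{\omega_0}$ is not monotone on $[0,\hat x]$. For every sufficiently large $v$, there are $w>v$ and $\eta>0$ with the following property. Consider any environment in which
\begin{enumerate}
\item[\textup{(a)}] bidder~1's type lies on some fixed $\eta$-arc with probability above $1-\eta$;
\item[\textup{(b)}] bidder~2 is weak with probability above $1-\delta-\eta$ and strong with probability above $\delta-\eta$;
\item[\textup{(c)}] each other bidder has all values below $\eta$ with probability above $1-\eta$.
\end{enumerate}
Then the discriminatory auction has no no-overbidding equilibrium in which bidder~1's strategy is pure.
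\end{proposition}

\begin{proof}
By continuity, there are a compact interval $I\subset(0,\hat x)$, a point $\bar x\in(\max I,\hat x)$, and $\zeta>0$ such that $y^\omega$ is not monotone on $I$ for any $\omega\in[\omega_0,\omega_0+\zeta]$, and
\begin{equation}\label{eq:xbar}
\delta u(s_{m-2}(\bar x))+(1-\delta)u(s_m(\bar x))>\omega_0+\zeta .
\end{equation}
Put $A=t_1^0+1$, and fix any $v>0$ with $(A+2)/v\le\min\{1/2,\ \zeta/u(V_m(t^0))\}$.

Suppose that the conclusion fails for every $w$ and $\eta$. Take a sequence of environments and equilibria violating it, with $w\to\infty$ and with $\eta\to0$ as fast as we wish relative to $w$. We suppress the sequence index and discard finitely many terms when needed. By Lemma~\ref{lem:mixed}(c), we may restrict attention to Borel sets of probability one on which bids are optimal, tie-free, and no greater than values.

\pstep{1} We bound bidder~1's payoff. With probability at least $1-n\eta$, all bids opposing bidder~2 are below $A$. For small $\eta$, a weak type therefore secures $u_2(v-A-1)$ by bidding $A$ on one unit. A strong type secures $u_2(2w-2A-1)$ by bidding $A$ on two. By \eqref{eq:jensen}, a weak type wins nothing with probability at most $(A+2)/v$, and a strong type wins fewer than two units with probability at most $(2A+2)/w$.

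Let $\beta$ be the essential infimum of the strong types' second bids, with $\beta=\infty$ if $\delta=0$. Bidder~2's second bid loses whenever it is below $b_{1,m-1}$. Taking such bids that approach $\beta$ gives $\Prb(b_{1,m-1}>\beta)\to0$.

The function $W_1$ is Lipschitz near $t^0$, uniformly along the sequence. After passing to a subsequence, it converges uniformly on the arcs to a constant $\omega$. Bidding $2\eta$ on every unit shows that $\omega\ge\omega_0$. Conversely, bidder~1 wins all units against a weak rival with probability at most $(A+2)/v$, and more than $m-2$ units against a strong rival with vanishing probability. Averaging over the arc and ignoring payments gives $\omega\le\omega_0+\zeta$.

\pstep{2} We verify the hypotheses of Lemma~\ref{lem:cover}. Call bidder~1 \emph{regular} if her type is on the arc and $b_{1,m-1}\le\beta$. Call bidder~2 regular if she is weak or strong, and any other bidder regular if all her values are below $\eta$. All other types are \emph{rare}. Writing $c_{ik}$ for bidder $i$'s thresholds, define
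\begin{equation}\label{eq:rho}
\rho(B)=\sum_{i=1}^2\sum_{k=1}^m\Prb(c_{ik}\in B,\text{ some opponent of $i$ is rare}).
\end{equation}
By Step~1, $\rho(\R_+)\to0$. Use the distribution of the pair $(\bar z,z)=(b_{11},b_{1m})$, restricted to the event that bidder~1 is regular. Let $\nu_2(B)=\Prb(\text{bidder 2 is weak},\ b_{21}\in B)$ and $\tau=\infty$.

Consider a regular type of bidder~1 with bid $b$, and let her cap all her bids at $x\in(\eta,b_1)$. We first lower her payments at the old allocation and then remove any lost units. Her first bid wins whenever all opponents are regular. The first change therefore raises expected utility by at least $u'(mA)(b_1-x)/2$. The second costs at most $u(mA)$, and only if $x\le c_{1k}<b_k$ for some $k$.

Suppose that this last event occurs and that all opponents are regular. Bidder~2 cannot be strong, since then $c_{1k}<\eta$ for $k\le m-2$ and $c_{1k}\ge\beta\ge b_k$ for $k\ge m-1$. So she is weak, $k=m$, and her first bid lies in $[x,b_m)$. Optimality now gives \eqref{eq:one} for a constant $c>0$ that is fixed along the sequence.

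Next let a weak type lower her first bid from $z$ to $x\in(\eta,z)$. Her other bids are below $\eta$, so this is feasible. She originally wins with probability at least $1/2$. The lower payment thus raises expected utility by at least $u'_{2,+}(v+1)(z-x)/2$. She loses the unit only if $x\le c_{21}<z$, at a cost of at most $u_2(v+1)$. If all her opponents are regular, then $c_{21}=b_{1m}$ on this event. This gives \eqref{eq:two}, after reducing $c$ if necessary.

Finally, $\nu_2((\bar x,\infty))>0$ eventually. Otherwise, along a subsequence, bidding $\bar x+\eta$ on all units would give bidder~1 a limiting payoff at least equal to the left side of \eqref{eq:xbar}, which exceeds $\omega$.

\pstep{3} Choose $\gamma\to0$ with $\rho(\R_+)/\gamma\to0$, and apply Lemma~\ref{lem:cover}. Then $|E|\to\bar x$. Remove a Borel null set from $E$ so that bidder~1's monotone functions $G_k$ are all differentiable on $E$. Let $S$ be the set of $\theta\in J$ for which $f(\theta)$ is regular and has its last bid in $E\cap I$, and call that bid $\sigma(\theta)$. By the lemma, these types bid $\sigma(\theta)$ on every unit. Any Borel set containing $\sigma(S)$ contains $\nu_1$-almost all of $E\cap I$, hence Lebesgue-almost all of it. Thus $|\sigma(S)|\to|I|$. For the same reason, some regular type has a last bid above $\max I$, so $\beta>\max I$.

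\pstep{4} We apply Lemma~\ref{lem:fold}. Consider a bid in $(\eta,\beta)$ against regular opponents. It wins each unit $k\le m-2$, and it wins unit $m-1$ exactly when bidder~2 is weak. For $k<m$, the increments of $G_k$ on this interval are therefore bounded by $\rho$. Uniformly in $x\in E\cap I$,
\[
G_k(x)\to1\quad(k\le m-2),\qquad G_{m-1}(x)\to1-\delta,\qquad0\le G_k'(x)\le\gamma\quad(k<m).
\]
Define $\Phi$ by letting $\varepsilon\Phi(\theta,x)$ be the payoff from bidding $x$ on all units:
\[
\varepsilon\Phi(\theta,x)=\sum_{q=0}^m[G_q(x)-G_{q+1}(x)]\,u\bigl(V_q(f(\theta))-qx\bigr).
\]
At $\theta\in S$ and $x=\sigma(\theta)$, this payoff is $\omega+o(1)$ and its $x$-derivative is zero. Compare these two equations with \eqref{eq:indiff} and its derivative. Since $u(s_m)-u(s_{m-1})$ is bounded away from zero on $I$, we obtain, uniformly,
\[
G_m(x)=F^\omega(x)+o(1),\qquad G_m'(x)=(F^\omega)'(x)+o(1).
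\]
Now
\[
y(\theta,x)=\partial_\theta\Phi(\theta,x)=\sum_{q=0}^m[G_q(x)-G_{q+1}(x)]\,V_q\bigl(f'(\theta)/\varepsilon\bigr)\,u'\bigl(V_q(f(\theta))-qx\bigr).
\]
By \eqref{eq:arc}, its Lipschitz constant in $\theta$ is $O(\eta)$ on $J\times I$. At $x=\sigma(\theta)$, the preceding estimates give $y=y^\omega+o(1)$ and $\partial_xy=(y^\omega)'+o(1)$. Conditions (a)--(d) of Lemma~\ref{lem:fold} thus hold for $y_0=y^\omega$ with errors tending to zero. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}\textup{(ii)}]
Take the parameters from Lemma~\ref{lem:data} and Proposition~\ref{prop:general}. We may reduce $\eta$ freely. Let $\varphi$ be a concave $C^2$ function with $\varphi(0)=0$ and $\varphi=1$ on $[\eta/2,1]$. Let $\psi_\alpha$ be a nondecreasing $C^2$ function equal to zero below $\alpha-\eta/4$ and to one above $\alpha+\eta/4$. With $\1=(1,\ldots,1)$, set
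\begin{equation}\label{eq:curves}
\begin{aligned}
f_1(\theta)&=\varphi(\theta)t^0+\varepsilon\theta d,\\
f_2(\theta)&=\varphi(\theta)t^{\mathrm W}+\psi_{1-\delta}(\theta)(t^{\mathrm S}-t^{\mathrm W})+\varepsilon\theta\1,\\
f_i(\theta)&=\varepsilon\theta\1\qquad(i\ge3),
\end{aligned}
\end{equation}
omitting the $\psi$ term if $\delta=0$. Since $\varphi(\theta)\ge\theta$ and the coordinates of $t^0$ strictly decrease, $f_1$ takes values in $T$ for small $\varepsilon>0$. For such $\varepsilon$, this is a scalar-signal environment satisfying (a)--(c), with $J=[\eta/2,1]$. These conditions follow from strict inequalities on compact intervals of signals. They therefore hold on a $C^2$ neighborhood. Proposition~\ref{prop:general} and Lemma~\ref{lem:cap}(b) complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref*{thm:unif}(ii)}

\begin{proof}
Let bidder~1 not be risk neutral, and fix $X>0$ with $u''(X)<0$. Choose $t_1^0>\cdots>t_{m-2}^0=Y>0$ with sum $X$. For a small $Z>0$, put $t_{m-1}^0=Z$ and $t_m^0=0$. Let $d_{m-2}=1$ and $d_{m-1}=\lambda Z$, and let all other coordinates of $d$ equal $Z$. Define $s_q$ and $D_q$ as before, and put
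\[
\ell=u'(X+Y),\quad L=u'(0),\quad\bar\xi=\frac{\ell}{4mL},\quad\bar x=\bar\xi Z,\quad I=[\bar x/4,3\bar x/4],\quad v=\sqrt Z .
\]

\pstep{1} We choose $\lambda$ and $Z$. On $[0,\bar x]$, consider the linear equation
\begin{equation}\label{eq:ode}
F'\,[u(s_{m-1})-u(s_{m-2})]=\tfrac{m-3}2u'(s_{m-3})+(m-2)(\tfrac12-F)u'(s_{m-2}),
\end{equation}
with $0\le F(0)\le7\sqrt Z$. For a solution $F$, define
\begin{align*}
y_0(x)={}&\tfrac12D_{m-3}u'(s_{m-3})+(\tfrac12-F)D_{m-2}u'(s_{m-2})\\
&+D_{m-1}\Bigl[Fu'(s_{m-1})+(m-1)\int_0^xF(z)u''(s_{m-1}(z))\dd z\Bigr].
\end{align*}
Then
\begin{align*}
y_0'={}&F'\,[D_{m-1}u'(s_{m-1})-D_{m-2}u'(s_{m-2})]\\
&-\tfrac{m-3}2D_{m-3}u''(s_{m-3})-(m-2)(\tfrac12-F)D_{m-2}u''(s_{m-2}).
\end{align*}
Substitute $x=Z\xi$, so that $s_{m-1}-s_{m-2}=Z(1-\xi)$, and let $Z\to0$. By continuous dependence, $F(Z\xi)$ converges in $C^1[0,\bar\xi]$, uniformly over the permitted initial values, to the solution of
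\[
(1-\xi)H'=K+(m-2)(\tfrac12-H),\qquad H(0)=0,\qquad K=\frac{(m-3)u'(X-Y)}{2u'(X)}>0 .
\]
This solution has $H'(\xi)=(K+\frac{m-2}2)(1-\xi)^{m-3}$, which is strictly decreasing. Since $D_{m-3}\to0$, $D_{m-2}\to1$, and $D_{m-1}=D_{m-2}+\lambda Z$, we obtain
\[
y_0'(Z\xi)\longrightarrow Ku''(X)+\lambda u'(X)H'(\xi).
\]
Choose $\lambda>0$ so that this limit vanishes at $\bar\xi/2$. For small $Z$, the derivative $y_0'$ is then positive at $\min I$ and negative at $\max I$, for every permitted $F(0)$. Fix such a $Z$ that also satisfies
\begin{equation}\label{eq:smallZ}
8v<Y,\qquad\Bigl(7+\frac{6mL}{\ell Y}\Bigr)\sqrt Z<\frac18 .
\end{equation}
Then fix $\kappa\in(0,1/4)$ with $(1-2\kappa)u_2(2v-5Z)\ge u_2(2v-6Z)$.

\pstep{2} We describe the environments. Let $t^1$ agree with $t^0$ except that $t^1_{m-1}=Y/2$. Call bidder~1 \emph{tough} if her type is at distance less than $\eta$ from $t^1$. Define weak and strong types as before, now with $t^{\mathrm W}=(v,v,0,\ldots,0)$ and $t^{\mathrm S}=(w,w,w,0,\ldots,0)$. We require the following.
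\begin{enumerate}
\item[(a)] Bidder~1's type lies on some fixed $\eta$-arc with probability above $1-\kappa-\eta$, and is tough with probability above $\kappa-\eta$. Her last value is always below $\eta$.
\item[(b)] Bidder~2 is weak with probability above $1/2-\eta$, and strong with probability above $1/2-\eta$. Her fourth value is always below $\eta$.
\item[(c)] All values of the other bidders are always below $\eta$.
\end{enumerate}
Take \eqref{eq:curves} with $\delta=1/2$, and add $\psi_{1-\kappa}(\theta)(t^1-t^0)$ to $f_1$. For any $w>v$ and small $\eta$, this shows that a nonempty open set of scalar-signal environments satisfies (a)--(c).

It suffices to show that, for some $w$ and $\eta$, none of these environments has a no-overbidding equilibrium in which bidder~1's strategy is pure. Suppose otherwise. Take a sequence with $w\to\infty$ and $\eta\to0$, with the conventions in the proof of Proposition~\ref{prop:general}.

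\pstep{3} We bound payoffs and bids. A strong type secures $u_2(3w-3A-1)$ by bidding $A=t_1^0+1$ on three units. By \eqref{eq:jensen}, she wins at least three units with probability tending to one, uniformly. If $\beta$ is the essential infimum of the strong types' third bids, then $\Prb(b_{1,m-2}>\beta)\to0$.

A weak type who bids $2Z$ on two units wins them at a price of at most $2Z$ whenever bidder~1 is on the arc. By the choice of $\kappa$, she secures $u_2(2v-6Z)$. She therefore wins fewer than two units with probability at most $7\sqrt Z$.

Put $\omega_0=\frac12u(X-Y)+\frac12u(X)$ and $\Delta=u(X+Z)-u(X)\ge\ell Z$. Along a subsequence, $W_1$ converges uniformly on the arcs to a constant $\omega$, and
\begin{equation}\label{eq:omega}
\omega_0\le\omega\le\omega_0+7\sqrt Z\,\Delta .
\end{equation}
The lower bound comes from bidding $2\eta$ on $m-1$ units. For the upper bound, average over the arc and ignore payments. The arc is more likely than a weak rival. Conditional on the arc, bidder~1 thus meets a weak rival and wins at least $m-1$ units with probability at most $7\sqrt Z$.

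Let $\nu_2(B)=\Prb(\text{bidder 2 is weak},\ b_{22}\in B)$. By bidding $\bar x+\eta$ on $m-1$ units, a type on the arc obtains at least $\omega_0+\nu_2([0,\bar x])\Delta-mL\bar x-o(1)$. Hence
\[
\nu_2([0,\bar x])\le\tfrac14+7\sqrt Z+o(1).
\]

Now let a tough type raise each of her first $m-1$ bids to at least $2v$. The price rises by at most $2v$, and any additional unit costs at most $2v$. Her payment thus rises by at most $2mv$. She now wins at least $m-1$ units against every weak type, and each of these units is worth more than $Y/3$. Since $\ell\le u'\le L$ on the relevant range, optimality of her original bid gives
\[
\frac{\ell Y}3\,\Prb(\text{bidder 2 is weak},\ Q_1<m-1)\le2mLv .
\]
Let $\tau$ be the essential infimum of the tough types' $(m-1)$st bids. Such a bid loses whenever it is below $b_{22}$, so $\nu_2((\tau,\infty))\le6mLv/(\ell Y)$. Since $\nu_2(\R_+)\to1/2$, condition \eqref{eq:smallZ} gives $\nu_2((\bar x,\tau])>0$.

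\pstep{4} We apply Lemma~\ref{lem:cover}. Call bidder~1 regular if her type is on the arc and $b_{1,m-2}\le\beta$. Call her rare if she is neither regular nor tough. Bidder~2 is rare if she is neither weak nor strong, and no other bidder is rare. Define $\rho$ by \eqref{eq:rho}, so $\rho(\R_+)\to0$. Use the pairs $(\bar z,z)=(b_{1,m-2},b_{1,m-1})$ of regular types.

Let a regular type cap all her bids at $x\in(\eta,\bar z)$. She still wins her first $m-3\ge1$ units, since $c_{1,m-3}<\eta$. Against a strong rival she wins exactly these units, and the price falls from $\bar z$ to $x$. Whenever her quantity is unchanged, the price does not rise. Against a weak rival, her quantity changes only if $b_{22}\in[x,z)$. Against a rare rival, it changes only if some threshold lies in $[x,\bar z]$. Utility losses are bounded, so optimality gives \eqref{eq:one} with a fixed $c>0$.

Let a weak type lower her second bid from $z\le\tau$ to $x\in(\eta,z)$. Against a tough type she wins exactly one unit, and the price falls from $z$ to $x$. This event has probability above $\kappa/2$. Her utility falls only if $x\le c_{22}<z$. In that case $c_{22}=b_{1,m-1}$ and bidder~1 is not tough. This gives \eqref{eq:two}.

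Define $\gamma$, $E$, $S$, and $\sigma$ as in Step~3 of the proof of Proposition~\ref{prop:general}, using the $(m-1)$st bid in place of the last. The points $x\in E$ at which some regular type bids $b_{m-2}=b_{m-1}=x$ have outer measure tending to $\bar x$. In particular, $|\sigma(S)|\to|I|$ and $\liminf\beta\ge\bar x$. On every compact subinterval of $(0,\bar x)$, it follows that $G_{m-2}\to1/2$ uniformly, and that eventually $0\le G_{m-2}'\le\gamma$ at points of $E$.

\pstep{5} We apply Lemma~\ref{lem:fold}. Write $s_q^\theta(x)=V_q(f(\theta))-qx$, and define
\begin{align*}
\varepsilon\Phi(\theta,x)={}&[1-G_{m-2}(x)]\,u(s_{m-3}^\theta(x))+[G_{m-2}(x)-G_{m-1}(x)]\,u(s_{m-2}^\theta(x))\\
&+G_{m-1}(x)\,u(s_{m-1}^\theta(x))+(m-1)\int_0^xG_{m-1}(z)\,u'(s_{m-1}^\theta(z))\dd z .
\end{align*}
The second line is the expectation of $u(s_{m-1}^\theta(c_{m-1}))$ on the event that the bid $x$ wins unit $m-1$. By this representation and \eqref{eq:arc}, the function $y=\partial_\theta\Phi$ is $O(\eta)$-Lipschitz in $\theta$.

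Consider a bid with $b_{m-2}=b_{m-1}=x>\eta>b_m$. Its payoff differs from $\varepsilon\Phi(\theta,x)$ only through the event $c_{m-1}\le\eta$. On that event the outcome does not depend on $x$, and the discrepancy is $O(\eta)$. Hence, if the bid is optimal, $x$ maximizes $\Phi(\theta,\cdot)$ on $(\eta,\infty)$ and $\varepsilon\Phi(\theta,x)=\omega+o(1)$.

By Helly's theorem, $G_{m-1}$ converges pointwise along a subsequence to a nondecreasing function $F$. By Step~4, each $x\in(0,\bar x)$ is a limit of optimal bids of the above form. At each continuity point of $F$ in this interval, therefore,
\[
\tfrac12u(s_{m-3})+(\tfrac12-F)u(s_{m-2})+Fu(s_{m-1})+(m-1)\int_0^xF(z)u'(s_{m-1}(z))\dd z=\omega .
\]
Solving for $F(x)$ shows that $F$ is continuous, and then that it is continuously differentiable. Differentiation gives \eqref{eq:ode}. Letting $x\downarrow0$ gives $F(0+)=(\omega-\omega_0)/\Delta$, which lies in $[0,7\sqrt Z]$ by \eqref{eq:omega}. By Step~1, the associated $y_0$ is not monotone on $I$.

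Since $F$ is continuous, $G_{m-1}\to F$ uniformly on $I$. At $x=\sigma(\theta)$, comparing $\partial_x\Phi=0$ with \eqref{eq:ode} gives $G_{m-1}'(x)=F'(x)+o(1)$, uniformly in $\theta\in S$. Thus $y=y_0+o(1)$ and $\partial_xy=y_0'+o(1)$ at these points. This contradicts Lemma~\ref{lem:fold}.
\end{proof}

\section{Proofs of the existence results}\label{app:B}

\subsection{Proofs of Lemmas~\ref*{lem:cap} and~\ref*{lem:mixed}}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
(a) Capping adds no unit and raises the price of no retained unit. If unit $k$ is lost, then $c_k\ge t_k$, and that unit had been bought at a price of at least $c_k$. So surplus does not fall. It is nonnegative after capping because no winning unit costs more than its bid.

(b) Under discriminatory pricing, capping strictly raises surplus whenever an overbid wins. In equilibrium, overbids therefore almost never win. Suppose that $\Prb(t_{ik}<a<b_{ik})>0$ for some $a>0$. With positive probability, all opposing values are also below $a$. On this event, either $b_{ik}$ wins or an opposing bid above $a$ wins. Both are overbids, a contradiction.
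\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mixed}]
We prove (b) and (c) together, following the treatment of ties in \citet[Appendix B.3]{HSX}. Part (c) is the case of a constant sequence.

The limit profile has no overbidding. At a given bid profile, let $Q_i^+$ be the number of units with $b_{ik}\ge c_{ik}$, and let $S_i(q)$ be the surplus from $q$ units at that profile's prices. If $b_{ik}=c_{ik}$, the price of unit $k$ is $c_{ik}$ in both formats. Without overbidding, $S_i(q)$ is thus nondecreasing for $q\le Q_i^+$. Let $U_i^+(t,b)$ be the expectation of $u_i(S_i(Q_i^+))$ against the limit strategies.

Realize the opposing bids so that they converge almost surely. For $b\le t$ and $h>0$, the bid $b+h\1$ eventually wins at least $Q_i^+$ units. In the limit, their prices rise by at most $h$, and any further unit contributes at least $-h$. Fatou's lemma and $h\downarrow0$ give
\begin{equation}\label{eq:secure}
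\liminf_NW_i^N(t)\ge\sup_{b\le t}U_i^+(t,b)\ge W_i(t).
\end{equation}

Pass to a subsequence along which the joint distribution of types, bids, and quantities converges. The limiting quantities $\bar Q_i$ select $m$ highest bids, so $\bar Q_i\le Q_i^+$. By \eqref{eq:secure} and approximate optimality,
\[
\E u_i(S_i(\bar Q_i))=\lim_N\E W_i^N\ge\E u_i(S_i(Q_i^+)).
\]
A unit $k$ with $\bar Q_i<k\le Q_i^+$ has price $b_{ik}=c_{ik}\le t_{ik}$. The inequality is almost surely strict, because $t_{ik}$ is atomless and independent of $c_{ik}$. Hence $\bar Q_i=Q_i^+$ almost surely for every $i$.

It follows that $\sum_iQ_i^+=m$, so all selections of $m$ highest bids give the same quantities. An equality $b_{ik}=c_{ik}$ would allow bidder $i$ either $k-1$ or $k$ units. Such equalities thus have probability zero, which proves (c). The payoff in the limit profile is therefore $\lim_N\E W_i^N\ge\E W_i$, which proves (b).

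For (a), let each bidder choose an ordered vector $a$ from a finite grid of mesh $1/N$ that covers all values, and let her submit $a\wedge t$. A Bayesian game with finitely many actions, independent types, and bounded measurable payoffs has a mixed equilibrium \citep[Theorem 1]{MilgromWeber1985}. Rounding any $b\le t$ up to the grid and then capping it at $t$ lowers surplus by at most $m/N$. The finite game thus yields a no-overbidding $O(1/N)$-equilibrium of the auction. Apply (b) to a weakly convergent subsequence.
\end{proof}

\subsection{Proof of Theorem~\ref*{thm:density}}

Say that bidder $i$ has \emph{determinate quantities} if the following holds against any opposing strategies, for almost every type $t$ under her distribution: two optimal bids $b,b'\le t$, with $b$ tie-free, almost surely win the same quantity.

\begin{lemma}\label{lem:purify}
Consider a no-overbidding equilibrium of the discriminatory auction. If bidder $i$ has determinate quantities, her strategy can be replaced by a pure one so that the profile remains a no-overbidding equilibrium, with almost surely the same allocation and payments.
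\end{lemma}

\begin{proof}
Fix a type $t$ with the stated property, and let $b,b'\le t$ be optimal and tie-free. They almost surely win the same units, and so does $b\wedge b'$. Let $K$ be the number of units that are won with positive probability. Neither bid is worse than $b\wedge b'$, so $b_k=b'_k$ for $k\le K$. With $b_0=\infty$, define
\[
\hat b_k=b_k\quad(k\le K),\qquad\hat b_k=\min\{t_k,b_K\}\quad(k>K).
\]
This vector is ordered, satisfies $b\le\hat b\le t$, and is the same for $b$ and $b'$. It is a Borel function of $(t,b)$. By Lemma~\ref{lem:mixed}(c), it is almost surely constant given $t$, and so it defines a pure strategy.

The bid $\hat b$ wins the units won by $b$ at the same prices, almost surely, and any further unit adds nonnegative surplus. It is therefore optimal. By determinacy, it almost surely wins the same quantity as $b$. The raised bids thus still lose, and nobody's allocation or payment changes.

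Each opponent keeps her equilibrium payoff. Since she faces weakly higher bids, her payoff from any bid that does not exceed her values weakly falls. By Lemma~\ref{lem:cap}(a), she has no profitable deviation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
A no-overbidding equilibrium exists by Lemma~\ref{lem:mixed}(a). By Lemma~\ref{lem:unique}, every bidder has determinate quantities. Starting from any no-overbidding equilibrium, apply Lemma~\ref{lem:purify} to each bidder in turn.
\end{proof}

\subsection{Proofs of Theorems~\ref*{thm:disc}(i) and~\ref*{thm:unif}(i)}

\begin{proof}
Start from a no-overbidding equilibrium. We make the strategies pure one at a time.

\pstep{1} For a risk-neutral bidder, we use the rearrangement argument of \citet{McAdams2006}. Under uniform pricing with price $p$, for $1\le q\le m$,
\[
p\,\1_{\{Q=q\}}=c_q\1_{\{Q\ge q\}}+(b_{q+1}-c_q)_+-b_{q+1}\1_{\{Q\ge q+1\}} .
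\]
In both formats, expected surplus thus has the form $\sum_k[t_kG_k(b_k)-\chi_k(b_k)]$, where the functions $\chi_k$ are determined by $G_1,\ldots,G_m$.

At signal $\theta$, let the bidder submit the $\theta$-quantile of her original $k$th bid, for each $k$. Quantiles preserve stochastic order, so these bids are ordered and do not exceed her values. Each bid keeps its distribution. By the rearrangement inequality, $\E[t_kG_k(b_k)]$ weakly rises. The new strategy is therefore a best reply.

The distribution of the number of her bids that exceed, or weakly exceed, any given level is unchanged. By independence, every opponent's functions $G_k$ are unchanged. These functions determine interim payoffs under discriminatory pricing, and expected surplus under uniform pricing. In the cases covered by the two theorems, the profile remains an equilibrium.

\pstep{2} It remains to consider discriminatory pricing with $m=2$ and a bidder with CARA coefficient $r>0$. By Lemma~\ref{lem:purify}, it suffices to show that she has determinate quantities. By Lemma~\ref{lem:cap}(a), an optimal bid $b\le t$ remains optimal if her utility is replaced by $1-e^{-rs}$ on all of $\R$. As in \citet[Appendix A.3]{HSX}, multiplying her payoff by $e^{rt_1}$ gives
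\[
(e^{rt_1}-e^{rb_1})G_1(b_1)+e^{rb_1}M(b_2,t_2),\qquad M(b_2,t_2)=G_2(b_2)\bigl(1-e^{r(b_2-t_2)}\bigr).
\]
Let $b$ and $b'$ be optimal at $t$ and $t'$, where $t'$ is strictly larger in both coordinates. We claim that $G_k(b_k)\le G_k(b'_k)$ for $k=1,2$. This is immediate if $b\le b'$. In each other case, we let the two types exchange the coordinates in which $b$ exceeds $b'$. The resulting bids are ordered.

If $b_1\le b'_1$ and $b_2>b'_2$, optimality gives $M(b_2,t_2)\ge M(b'_2,t_2)$ and $M(b'_2,t'_2)\ge M(b_2,t'_2)$. Adding these yields $e^{rb_2}G_2(b_2)\le e^{rb'_2}G_2(b'_2)$, which proves the claim.

If $b_1>b'_1$ and $b_2\le b'_2$, adding the optimality inequalities gives
\[
(e^{rt'_1}-e^{rt_1})[G_1(b_1)-G_1(b'_1)]\le(e^{rb_1}-e^{rb'_1})[M(b_2,t_2)-M(b'_2,t'_2)] .
\]
The right side is nonpositive because $M(b_2,t_2)\le M(b_2,t'_2)\le M(b'_2,t'_2)$.

If $b_1>b'_1$ and $b_2>b'_2$, we obtain
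\begin{multline*}
(e^{rt'_1}-e^{rt_1})[G_1(b_1)-G_1(b'_1)]\\
+(e^{-rt_2}-e^{-rt'_2})\bigl[e^{r(b_1+b_2)}G_2(b_2)-e^{r(b'_1+b'_2)}G_2(b'_2)\bigr]\le0 .
\end{multline*}
Both terms are nonnegative, so both vanish, and the claim follows.

For each signal, consider the interval spanned by the values of $G_k(b_k)$ at its optimal bids. By the claim, these intervals have disjoint interiors. For all but countably many signals, all optimal bids therefore have the same winning probabilities. The events on which unit $k$ wins are nested as $b_k$ varies, so these bids almost surely win the same quantity.
\end{proof}

\end{document}
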